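\documentclass{amsart}
\usepackage{mathtools,amssymb}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Minimax Ledoit-P\'ech\'e Shrinkage for Every Weight}
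\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best approximation of $g(\Sigma)$ that keeps the sample eigenvectors is an oracle described by the Ledoit-P\'ech\'e law with weight $g$. Latimer and Robinson hypothesized that for Minimum Variance loss, where $g(x)=x$, the least possible excess loss over the oracle is of order $N^{-1}$. For Gaussian data we find the minimax exponent of the excess loss for every weight, with no regularity condition on the population spectrum. It is $\min(1,2\alpha)$, where $\alpha$ is a harmonic measure evaluated at the singularities of $g$. For Stein's loss with more variables than samples, the rate $N^{-1}$ holds up to an explicit condition number and fails beyond it. The estimator comes from a Ledoit-P\'ech\'e law for individual eigenvectors.
\end{abstract}

\maketitle

\section{Introduction}

Let $Y$ be an $M\times N$ data matrix, put $n:=\min(M,N)$, and fix an interval $J=[a,b]$ with $0<a<b$. We work throughout with the following model.

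\begin{assumption}\label{ass}
$Y=\Sigma^{1/2}X$, where $X$ has i.i.d.\ real $\mathcal N(0,1/N)$ entries and $\Sigma$ is symmetric with eigenvalues $\tau_1,\dots,\tau_M\in J$. Moreover $\phi_N:=M/N\to\phi\in(0,\infty)\setminus\{1\}$.
\end{assumption}

Neither the eigenvalues nor the eigenvectors of $\Sigma$ are known. Its spectral measure $\nu_\Sigma:=M^{-1}\sum_j\delta_{\tau_j}$ belongs to the space $\mathcal P$ of probability measures on $J$, which is compact in the weak topology. The sample covariance matrix is
\begin{equation}
S=YY^\top=\sum_{i=1}^M\lambda_i\bu_i\bu_i^\top,\qquad \lambda_1\ge\dots\ge\lambda_M .
\end{equation}

Ledoit and P\'ech\'e \cite{LP} found the limit of $M^{-1}\Tr\big((S-z)^{-1}g(\Sigma)\big)$, and with it the average behavior of the numbers $\bu_i^\top g(\Sigma)\bu_i$. These numbers give the optimal way of shrinking the eigenvalues of $S$, and the choice of $g$ corresponds to the choice of a loss function \cite{LW21}. By a \emph{weight} we mean a bounded, nonconstant $g:J\to\R$ with finitely many discontinuities, none of them removable.

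\begin{definition}[Shrinkage Estimators and Excess Loss]
A \emph{bona fide} shrinkage estimator of $g(\Sigma)$ is a matrix $\hat A=\sum_i\hat d_i\bu_i\bu_i^\top$, where the $\hat d_i$ are functions of $Y$ and take a common value for $i>n$. Its loss is $M^{-1}\|\hat A-g(\Sigma)\|_F^2$. Among matrices of this form the loss is minimized by the \emph{oracle}
\begin{equation}
d_i:=\bu_i^\top g(\Sigma)\bu_i\quad(i\le n),\qquad
d_i:=\frac1{M-n}\sum_{j>n}\bu_j^\top g(\Sigma)\bu_j\quad(i>n).
\end{equation}
The loss of $\hat A$ exceeds that of the oracle by $M^{-1}\sum_i(\hat d_i-d_i)^2$. For $\mathcal U\subset\mathcal P$, the minimax excess loss is
\begin{equation}
\mathcal R_N(g,\mathcal U):=\inf_{\hat A}\ \sup_{\Sigma:\,\nu_\Sigma\in\mathcal U}\ \E\,\frac1M\sum_{i=1}^M(\hat d_i-d_i)^2 .
\end{equation}
\end{definition}

With $\hat A=g(\hat\Sigma)$, the weights $x$, $1/x$, $\log x$ and $\sqrt x$ give the Frobenius, inverse Frobenius, log-Euclidean and square-root losses for $\hat\Sigma$. The oracles for $1/x$ and for $x$ are also the oracles for Stein's loss and for Minimum Variance (MV) loss,
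\begin{gather*}
\mathcal L^{St}:=\frac{\Tr\hat\Sigma\Sigma^{-1}-\log\det\hat\Sigma\Sigma^{-1}}M-1,\qquad
\mathcal L^{MV}:=\frac{N\Tr\hat\Sigma^{-1}\Sigma\hat\Sigma^{-1}}{(\Tr\hat\Sigma^{-1})^2}-\frac N{\Tr\Sigma^{-1}} .
\end{gather*}

Latimer and Robinson \cite{LR} proved a local Ledoit-P\'ech\'e law for $g(x)=x$ and regular $\Sigma$. They hypothesized that $N^{-1}$ is the smallest excess MV loss that a bona fide estimator can have. We answer the question behind this hypothesis for all weights: how closely can the oracle be imitated? The answer is not always $N^{-1}$, and it depends on the behavior of $g$ in the complex plane.

\begin{definition}[The Exponent of a Weight]
For $\nu\in\mathcal P$ let
\begin{equation}
h_\nu(w):=\int\frac{\tau^2}{|\tau-w|^2}\dd\nu(\tau),\qquad D_\nu:=\{w\in\C:\phi\,h_\nu(w)>1\}.
\end{equation}
Let $\omega_\nu(w)$ be the probability that planar Brownian motion started at $w$ visits $\C\setminus D_\nu$ strictly before it visits $J$. Thus $\omega_\nu=0$ on $J$ and $\omega_\nu=1$ outside $D_\nu\cup J$. We let $\alpha(g,\nu)$ be the supremum of all $t\in(0,1]$ such that $g$ extends holomorphically to an open set containing $\{\omega_\nu<t\}$. If there is no such $t$, we put $\alpha(g,\nu):=0$.
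\end{definition}

If $g$ is rational with at least one pole, for instance, then $\alpha(g,\nu)$ is the least value of $\omega_\nu$ at a pole. This is our first main result.

\begin{theorem}\label{thm:main}
Let $g$ be a weight, let $\mathcal K\subset\mathcal P$ be closed and nonempty, and put
\begin{equation}
\gamma:=\min\Big\{1,\ 2\inf_{\nu\in\mathcal K}\alpha(g,\nu)\Big\}.
\end{equation}
Let $\epsilon>0$.
\begin{enumerate}
\item[(i)] There is a neighborhood $\mathcal U$ of $\mathcal K$ such that $\mathcal R_N(g,\mathcal U)\le N^{-\gamma+\epsilon}$ for all large $N$.
\item[(ii)] For every neighborhood $\mathcal U$ of $\mathcal K$, there is $c>0$ such that $\mathcal R_N(g,\mathcal U)\ge c/N$ for all large $N$, and $\mathcal R_N(g,\mathcal U)\ge N^{-\gamma-\epsilon}$ for infinitely many $N$.
\end{enumerate}
\end{theorem}

Taking $\mathcal K=\{\nu\}$ gives the exponent at a given spectrum, and taking $\mathcal K=\mathcal P$ gives the exponent over all $aI\le\Sigma\le bI$. For the classical losses the latter is explicit, and the lower bound holds for all large $N$.

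\begin{corollary}\label{cor}
Let $g(x)=\log x$, or $g(x)=x^p$ with $p\ge-1$ and $p\notin\{0,1,2,\dots\}$.
\begin{enumerate}
\item If $\phi<1$, then $\mathcal R_N(g,\mathcal P)=N^{-1+o(1)}$.
\item If $\phi>1$, put $x_0:=\phi^{-1/2}$ and $r:=(1-a/b)x_0$. Then
\begin{equation}\label{eq:alpha0}
\mathcal R_N(g,\mathcal P)=N^{-\min(1,2\alpha_0)+o(1)},\qquad \alpha_0:=\frac{I(x_0)}{I(1)},
\end{equation}
where $I(x):=\int_r^x\big(s(s-r)(1-rs)\big)^{-1/2}\dd s$. The exponent equals $1$ if and only if
\begin{equation}\label{eq:threshold}
\frac{(1+x_0)^2}{x_0}\le\frac{2(1+r)}{\sqrt r}.
\end{equation}
\item The minimax excess Stein loss obeys the same formulas. The minimax excess MV loss lies between $c/N$ and $N^{-1+o(1)}$ in both cases.
\end{enumerate}
\end{corollary}

So the hypothesis of \cite{LR} is true for MV loss, but its analogue for Stein's loss has a phase transition. When $M=2N$, condition \eqref{eq:threshold} reads $b/a\le 7.419\ldots$. For larger $b/a$, every estimator falls short of the rate $N^{-1}$ by a power of $N$.

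Part (i) of the theorem has to cover populations that produce outliers, cusps, or a growing number of spectral components. For these we cannot use a local law that assumes regularity. Our second main result is an equation satisfied by each eigenvector separately.

We say that an event holds \emph{with high probability} if, for every $D$, it fails with probability at most $N^{-D}$ once $N$ is large. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le N^\epsilon\zeta$ with high probability for every $\epsilon>0$. For $i\le n$ put
\begin{equation}\label{eq:q}
\begin{gathered}
\sigma_i:=\bu_i^\top\Sigma\bu_i,\qquad \kappa_i:=\lambda_i\,\bu_i^\top\Sigma^{-1}\bu_i,\qquad \mu_i:=\kappa_i+1-\phi_N,\\
q_i(w):=w^2/\sigma_i-\mu_iw+\lambda_i .
\end{gathered}
\end{equation}

\begin{theorem}[Ledoit-P\'ech\'e Law for One Eigenvector]\label{thm:one}
Uniformly over $\Sigma$ as in Assumption \ref{ass}, over $i\le n$, and over deterministic $f:J\to\C$ with $|f|\le1$,
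\begin{equation}\label{eq:one}
\bu_i^\top q_i(\Sigma)\Sigma^{-1}f(\Sigma)\bu_i=\frac1N\Tr f(\Sigma)+O_\prec(N^{-1/2}).
\end{equation}
Moreover, there is a deterministic $\Lambda:\R^2\to J$, depending on $\Sigma$ but with bounded Lipschitz constant, such that
\begin{equation}\label{eq:Lambda}
\sigma_i=\Lambda(\lambda_i,\kappa_i)+O_\prec(N^{-1/2}).
\end{equation}
\end{theorem}

When the roots of $q_i$ are away from $J$, one can divide by $q_i$ and obtain a formula of the Ledoit-P\'ech\'e type. The undivided form \eqref{eq:one} stays valid when the roots approach $J$, as they do for an outlier. It reduces every oracle to the two sequences $\sigma_i$ and $\kappa_i$, together with linear functionals of $\nu_\Sigma$. The two sequences cost $N^{-1}$ to estimate and the functionals cost $N^{-2\alpha}$.

\begin{remark}
We determine exponents only, and leave the factors $N^{o(1)}$ open. The case $\phi=1$ is not treated, and Gaussianity is used in an essential way.
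\end{remark}

\section{Relation to Previous Works}

Ledoit and Wolf constructed bona fide estimators whose excess loss tends to zero, for MV loss in \cite{LW20} and for general weights in \cite{LW21}. Ding, Li and Yang \cite{DLY} proved convergence of the individual $\bu_i^\top g(\Sigma)\bu_i$ for continuous $g$ and estimated them consistently. Lin and Pan \cite{LinPan} proved that overlaps with any bounded matrix are within $O_\prec(N^{-1/2})$ of their limits in the bulk, and deduced rates for the estimators of Ledoit and Wolf. Theirs is the closest result to Theorem \ref{thm:one}. The papers \cite{LR,DLY,LinPan} all assume the regularity conditions of Knowles and Yin \cite{KY}, with finitely many separated spikes allowed in \cite{DLY}. Li, Li and Wang \cite{LLW} study fluctuations of the Frobenius loss of a fixed analytic shrinker. In an additive model, Lolas and Ying \cite{LY} observed that general weights seem to require more knowledge of the population than $g(x)=x$ does. Theorem \ref{thm:main} measures the price of that knowledge. We are not aware of a published minimax rate for the excess loss with a general weight.

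A second line of work estimates $\nu_\Sigma$ and its linear functionals \cite{EK,Mestre,KV}. Deitmar \cite{Deitmar} points out that the Mar\v cenko-Pastur equation gives direct access to the Stieltjes transform of $\nu$ only outside $D_\nu$. When $g$ is holomorphic on a large enough domain, he estimates $M^{-1}\Tr g(\Sigma)$ with error $N^{-1+\epsilon}$ and $M^{-1}\Tr f(S)g(\Sigma)$ with error $N^{-1/2+\epsilon}$. Our exponents below $1$ come from singularities inside $D_\nu$. Our estimator of $\nu_\Sigma$ is a variant of El Karoui's \cite{EK}. Signed spectral measures with a controlled Cauchy transform also appear in a lower bound of Lu \cite{Lu} for regression.

Several ideas in the proofs are borrowed. Lemma \ref{lem:count} follows \cite{ESY}. Lemma \ref{lem:LP} uses recursive moment estimates as in \cite{HKR}, and integration by parts was applied to the Ledoit-P\'ech\'e formula in \cite{BG}. Splitting off one eigenvector is in the spirit of \cite{EKS}. The use of monotonicity in eigenvalue shrinkage goes back to Stein \cite{Stein}; see also \cite{ST}. The role of harmonic measure in analytic continuation is classical \cite{Tref}, as are nodes that are equally spaced in a conformal coordinate \cite{Walsh}. The dissipation in Lemma \ref{lem:TV} is that of the eigenvector moment flow of Bourgade and Yau \cite{BY}, although we derive it directly from the heat equation.

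\section{Tools}

Constants $c,C>0$ may depend on $a$, $b$, $\phi$ and on objects declared fixed, but never on $N$ or $\Sigma$. When a quantity is $N^C$-Lipschitz in boundedly many parameters, a $\prec$ bound holds simultaneously in those parameters, by a union bound over a net. We use this without comment. With high probability $c\le\lambda_n\le\lambda_1\le C$; see \cite{DS}.

Write $Y=\sum_{i\le n}s_i\bu_i\bv_i^\top$ with $s_i=\sqrt{\lambda_i}$. In these coordinates Lebesgue measure is a constant times
\begin{equation}\label{eq:jac}
\prod_is_i^{|M-N|}\prod_{i<j}|s_i^2-s_j^2|\dd s
\end{equation}
times Haar measure on the two frames. We choose signs, and the basis of $\ker S$, uniformly at random. Then, given $\lambda=(\lambda_i)$, the frame $(\bv_i)$ is uniform and independent of $U=(\bu_1,\dots,\bu_M)$, and $U$ has density on $O(M)$ proportional to
\begin{equation}\label{eq:U}
\exp\Big(-\frac N2\sum_i\lambda_i\,\bu_i^\top\Sigma^{-1}\bu_i\Big).
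\end{equation}

For $z=E+\ii\eta$ in the upper half-plane $\HH$ define
\begin{equation}
R:=(S-z)^{-1},\qquad m_N:=\frac1N\Tr(Y^\top Y-z)^{-1},\qquad \vartheta:=1+\frac1N\Tr\Sigma R .
\end{equation}
Then $\Tr SR=N(1+zm_N)$, and both $z\vartheta$ and $-1/m_N$ have imaginary part at least $\eta$. We use the domain
\[
\mathbf S:=\{z:\ \eta\ge1/N,\ \ 1/\log N\le|z|\le\log N\}.
\]
For $\nu\in\mathcal P$ let
\begin{equation}
\Psi_\nu(w):=1+\phi_N\int\frac{\tau}{w-\tau}\dd\nu(\tau),\qquad Z_\nu(w):=w\Psi_\nu(w).
\end{equation}
A subscript $\Sigma$ stands for $\nu_\Sigma$. A direct computation gives
\begin{equation}\label{eq:ImZ}
\Imag Z_\nu(w)=\big(1-\phi_Nh_\nu(w)\big)\Imag w .
\end{equation}
For $z\in\HH$ the equation $Z_\nu(w)=z$ has exactly one solution $w\in\HH$, and $-1/w$ is the Stieltjes transform at $z$ of the deformed Mar\v cenko-Pastur law $\varrho$ \cite[Lemma 2.2]{KY}.

\begin{lemma}\label{lem:count}
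With high probability, every interval of length $N^{-1}\log^2N$ contains at most $C\log^2N$ nonzero eigenvalues of $S$. Consequently $\Tr|R|\prec N$, $m_N\prec1$ and $\vartheta\prec1$ on $\mathbf S$.
\end{lemma}

\begin{proof}
Take $E\in[c,C]$ and $\eta=N^{-1}\log^2N$, and suppose that $[E-\eta,E+\eta]$ contains $k\ge\log^2N$ eigenvalues. Let $\by$ be a column of $Y$. The spectral projection $P$ of $S-\by\by^\top$ on this interval is independent of $\by$, and it has rank at least $k-1$ by interlacing. Outside an event of negligible probability we therefore have $|P\by|^2\ge ck/N$ for every column. The corresponding diagonal entry of $(Y^\top Y-z)^{-1}$ is
\[
-z^{-1}\big(1+\by^\top(S-\by\by^\top-z)^{-1}\by\big)^{-1},
\]
and so has modulus at most $C\eta/|P\by|^2$. Hence $k/(2N\eta)\le\Imag m_N\le CN\eta/k$. A union bound gives the first claim, and the rest follows by summing over intervals.
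\end{proof}

\begin{lemma}[Self-Consistent Local Law]\label{lem:LP}
For deterministic matrices $A,B$ and $z\in\mathbf S$,
\begin{align}
\vartheta\Tr BSR-\Tr B\Sigma R&\prec\|B\|/\eta,\label{eq:LP}\\
1+zm_N\vartheta&\prec1/(N\eta),\label{eq:LP1}\\
\Tr\Sigma^{-1}SR+zm_N\Tr R&\prec1/\eta,\label{eq:LP2}\\
\Tr ASR-\Tr A\Sigma(\Sigma-z\vartheta)^{-1}&\prec\|A\|/\eta^2,\label{eq:LP3}\\
Z_\Sigma(z\vartheta)-z&\prec1/(N\eta^2).\label{eq:LP4}
\end{align}
\end{lemma}

\begin{proof}
Let $\|B\|=1$, and let $\partial$ be differentiation along the complex vector field $\Xi(Y):=\Sigma RBY$. Its divergence is
\[
\dv\Xi=N\Tr B\Sigma R-\Tr(\Sigma R)\Tr(BSR)-\Tr\Sigma RBSR .
\]
Gaussian integration by parts gives $\E[\mathcal DF]=N^{-1}\E[\partial F]$, where
\[
\mathcal D:=\Tr Y^\top\Sigma^{-1}\Xi-N^{-1}\dv\Xi=\vartheta\Tr BSR-\Tr B\Sigma R+N^{-1}\Tr\Sigma RBSR .
\]
We have $\partial S=\Sigma RBS+SB^\top R\Sigma$ and $\partial R=-R(\partial S)R$, and likewise for $\bar R$. Substitute $SR=I+zR$ in $\mathcal D$. Then every term of $\partial\mathcal D$ and $\partial\bar{\mathcal D}$ is a factor $O_\prec(1)$ times either a trace with three resolvents or $N^{-1}$ times a trace with four. By H\"older's inequality and Lemma \ref{lem:count}, a trace with $k$ resolvents is $O_\prec(\Tr|R|^k)=O_\prec(N\eta^{1-k})$. Thus
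\[
T:=N^{-1}\big(|\partial\mathcal D|+|\partial\bar{\mathcal D}|\big)\prec\eta^{-2}.
\]
This bound passes to moments, since $T\le N^C(1+\|S\|)$. Taking $F=\mathcal D^{p-1}\bar{\mathcal D}^p$ gives $\E|\mathcal D|^{2p}\le p\,\E|\mathcal D|^{2p-2}T$, and so $\E|\mathcal D|^{2p}\le p^p\,\E T^p$. Hence $\mathcal D\prec1/\eta$. The last term of $\mathcal D$ is also $O_\prec(1/\eta)$, which proves \eqref{eq:LP}.

The choice $B=I$ is \eqref{eq:LP1}. For \eqref{eq:LP2}, take $B=\Sigma^{-1}$, multiply by $zm_N$, and use \eqref{eq:LP1}. Multiplying \eqref{eq:LP} by $z$ gives
\[
\Tr B(\Sigma-z\vartheta)SR=\Tr B\Sigma+O_\prec(\|B\|/\eta).
\]
This holds simultaneously for all $B=A(\Sigma-w)^{-1}$ with $\Imag w\ge\eta$ and $|w|\le N$. Putting $w=z\vartheta$ proves \eqref{eq:LP3}. Its case $A=\Sigma$ is \eqref{eq:LP4}.
\end{proof}

\begin{lemma}\label{lem:omega}
Let $\nu\in\mathcal P$.
\begin{enumerate}
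\item $\omega_\nu$ is continuous on $\C\setminus J$, and $\{\omega_\nu\le t\}$ is compact for $0\le t<1$.
\item $\omega_\nu(w)$ is also the probability of visiting $\{\phi h_\nu<1\}\setminus\R$ before $J$.
\item For every $\epsilon>0$ there are $\nu'\in\mathcal P$ arbitrarily close to $\nu$ with $J\subset D_{\nu'}$ and $\alpha(g,\nu')\le\alpha(g,\nu)+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h_\nu$ is lower semicontinuous, continuous off $J$, and strictly decreasing in $|\Imag w|$. So $D_\nu$ is open, and it is clearly bounded. Each point outside $D_\nu$ is the endpoint of an open vertical ray contained in $\{\phi h_\nu<1\}\setminus\R$. Brownian motion started at the endpoint of a ray hits the ray immediately. This proves (2). It also shows that every point of $\partial D_\nu$ is regular for the Dirichlet problem, which proves (1).

For (3), let $\nu_0$ be uniform on $J$ and put $\nu':=(1-\delta)\nu+\delta\nu_0$. Since $h_{\nu_0}=\infty$ on $J$, we have $J\subset D_{\nu'}$. A point outside $D_{\nu'}$ either lies outside $D_\nu\cup J$, or lies in
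\[
\{\phi h_{\nu_0}\le1,\ \ 1\le\phi h_\nu\le(1-\delta)^{-1}\}.
\]
These are compact subsets of $\C\setminus J$, and as $\delta\downarrow0$ they decrease to a set on which $\omega_\nu=1$. So for small $\delta$ we have $\omega_\nu\ge1-\epsilon$ outside $D_{\nu'}$. The strong Markov property gives $\omega_\nu\ge(1-\epsilon)\omega_{\nu'}$ everywhere, and hence $\alpha(g,\nu)\ge(1-\epsilon)\alpha(g,\nu')$.
\end{proof}

\section{Proof of Theorem \ref{thm:one}}

We first compare the law of one eigenvector with an explicit law on the unit sphere of $\R^M$. In this section $\lambda$ is a positive number, and $Q_\lambda$ is the probability measure with density proportional to
\begin{equation}
\exp\big(-\tfrac N2\lambda\,\bu^\top\Sigma^{-1}\bu\big)\,(\bu^\top\Sigma\bu)^{-(N+1)/2}.
\end{equation}

\begin{lemma}\label{lem:KR}
Let $F(\lambda,\bu)\ge0$ be even in $\bu$ and vanish for $\lambda$ outside a fixed bounded interval. Then
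\[
\E\sum_{i\le n}F(\lambda_i,\bu_i)\le CN^3\sup_\lambda\int F(\lambda,\bu)\dd Q_\lambda(\bu).
\]
\end{lemma}

\begin{proof}
Split off one singular triple, writing $Y=\sqrt\lambda\,\bu\bv^\top+Y'$ with $Y'\in\bu^\perp\otimes\bv^\perp$. Comparing \eqref{eq:jac} for $Y$ and for $Y'$ shows that the Jacobian is a function of $\lambda$ times $|\det(Y'^\top Y'-\lambda)|$, the determinant being taken on $\bv^\perp$. Since $Y'\bv=0$,
\[
\Tr Y^\top\Sigma^{-1}Y=\lambda\,\bu^\top\Sigma^{-1}\bu+\Tr Y'^\top\Sigma^{-1}Y' .
\]
The compression of $\Sigma^{-1}$ to $\bu^\perp$ has determinant $\bu^\top\Sigma\bu/\det\Sigma$ and inverse $\Sigma':=\Sigma-\Sigma\bu\bu^\top\Sigma/\bu^\top\Sigma\bu$. So the integral over $Y'$ is a constant times
\[
(\bu^\top\Sigma\bu)^{-(N-1)/2}\ \E\,|\det(X'^\top\Sigma'X'-\lambda)|,
\]
where $X'$ is $M\times(N-1)$ with i.i.d.\ $\mathcal N(0,1/N)$ entries. Put $W:=X'^\top\Sigma X'-\lambda$. By the formula for a rank-one perturbation, the determinant equals $\bu^\top K_\lambda\bu/\bu^\top\Sigma\bu$, where
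\[
K_\lambda:=(\det W)\,\Sigma-\Sigma X'(\operatorname{adj}W)X'^\top\Sigma
\]
does not depend on $\bu$. Therefore, for some $\rho\ge0$ and all even $F\ge0$,
\begin{equation}\label{eq:KR}
\E\sum_{i\le n}F(\lambda_i,\bu_i)=\int\rho(\lambda)\int F(\lambda,\bu)\,\E|\bu^\top K_\lambda\bu|\dd Q_\lambda(\bu)\dd\lambda .
\end{equation}
For $F\equiv1$ both sides equal $n$. So it suffices to show, for bounded $\lambda$ and every symmetric $K$, that
\begin{equation}\label{eq:anti}
\|K\|\le CN^2\int|\bu^\top K\bu|\dd Q_\lambda .
\end{equation}

Let $k(\by):=\by^\top K\by$, and let $\mathbf e$ be a unit vector with $|k(\mathbf e)|=\|K\|$. For every $\by$,
\[
2N^{-2}\|K\|\le|k(\by+\mathbf e/N)|+|k(\by-\mathbf e/N)|+2|k(\by)|.
\]
Extend the density of $Q_\lambda$ to be constant along rays, and integrate this inequality against it over the shell $1\le|\by|\le1+1/N$. Near the sphere the logarithm of the density is $CN$-Lipschitz, so a shift by $\pm\mathbf e/N$ changes the density by a bounded factor. The shifted shells lie in $1-1/N\le|\by|\le1+2/N$, whose volume is at most $C$ times that of the original shell. This proves \eqref{eq:anti}.
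\end{proof}

By the lemma, it is enough to prove \eqref{eq:one} and \eqref{eq:Lambda} for $\bu\sim Q_\lambda$, uniformly in $\lambda\in[c,C]$. Define $\sigma,\kappa,\mu,q$ from $(\lambda,\bu)$ as in \eqref{eq:q}. Realize $Q_\lambda$ as the marginal of the law of $(s,\bu)$, $s>0$, with density proportional to
\[
s^{(N-1)/2}\exp\big(-\tfrac N2\bu^\top(\lambda\Sigma^{-1}+s\Sigma)\bu\big).
\]
Given $\bu$, the variable $Ns\sigma$ is $\chi^2_{N+1}$. Hence
\begin{equation}\label{eq:s}
s=1/\sigma+O_\prec(N^{-1/2}).
\end{equation}

For $(\lambda,s)\in\R^2$, let $\mu_*(\lambda,s)$ be the unique number for which
\[
P:=\lambda\Sigma^{-1}+s\Sigma-\mu_*I\ \text{ is positive definite and }\ \Tr P^{-1}=N .
\]
Implicit differentiation shows that $\partial_s\mu_*$ is a weighted average of the $\tau_j$, and that $\partial_\lambda\mu_*$ is a weighted average of the $1/\tau_j$. The least eigenvalue of $P$ is at most $\phi_N$, so $\|P\|\le C$ for bounded $\lambda$ and $s$.

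Fix a bounded $s$. The conditional density of $\bu$ is proportional to $\exp(-\frac N2\bu^\top P\bu)$. Let $\by:=(NP)^{-1/2}\xi$ with $\xi$ standard Gaussian. Then $|\by|^2-1$ is a centered weighted sum of independent $\chi^2_1$ variables, and its fourth moment is at most $15$ times its squared variance. So each of its two signs has probability at least $c$. Also $|\by|$ is a $1$-Lipschitz function of $\xi$. The Gaussian isoperimetric inequality now gives
\[
\mathbb P(1<|\by|\le1+1/N)\ge c/N .
\]
Conditionally on this event, the density of $\by/|\by|$ is within a bounded factor of that of $\bu$, because $\|P\|\le C$. Conditioning on an event of probability $c/N$ preserves $\prec$ bounds, and
\[
\by^\top Pf(\Sigma)\by=N^{-1}\xi^\top f(\Sigma)\xi=N^{-1}\Tr f(\Sigma)+O_\prec(N^{-1/2}).
\]
It follows that
\begin{equation}\label{eq:Pf}
\bu^\top Pf(\Sigma)\bu=N^{-1}\Tr f(\Sigma)+O_\prec(N^{-1/2}).
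\end{equation}

With $f\equiv1$, equations \eqref{eq:Pf} and \eqref{eq:s} give $\mu_*(\lambda,s)=\mu+O_\prec(N^{-1/2})$. Thus $\|P-q(\Sigma)\Sigma^{-1}\|\prec N^{-1/2}$, and \eqref{eq:Pf} becomes \eqref{eq:one}. Finally, $\mu_*(\lambda,\cdot)$ has an inverse $s_*(\lambda,\cdot)$ that is Lipschitz in both variables, and
\[
1/\sigma=s_*(\lambda,\kappa+1-\phi_N)+O_\prec(N^{-1/2}).
\]
Truncating $s_*$ to $[1/b,1/a]$ and taking reciprocals gives \eqref{eq:Lambda}. \qed

\section{Proof of Theorem \ref{thm:main}(i)}

We estimate $(\sigma_i)$ and $(\kappa_i)$, then $\nu_\Sigma$, and substitute the results in \eqref{eq:one}. For $x\in\R^n$ let
\[
\|x\|_{BV}:=|x_n|+\sum_{i<n}|x_i-x_{i+1}|,\qquad
\|x\|_*:=\inf_{x=F+e}\big(\|F\|_{BV}+\|e\|_2\big).
\]
If $x=F+e$, summation by parts gives $\|x\|_2^2\le\max_k|\sum_{i\le k}x_i|\,\|F\|_{BV}+\|x\|_2\|e\|_2$. Consequently
\begin{equation}\label{eq:interp}
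\|x\|_2\le\max\Big\{\max_k\Big|\sum_{i\le k}x_i\Big|,\ \|x\|_*\Big\}.
\end{equation}

\begin{lemma}\label{lem:BV}
We have $\|(\sigma_i)\|_*\prec1$ and $\|(\kappa_i)\|_*\prec1$.
\end{lemma}

\begin{proof}
Let $\beta_i:=\bu_i^\top\Sigma^{-1}\bu_i$. Exchanging two columns of $U$ preserves Haar measure, so \eqref{eq:U} gives $\E\exp\big(\frac N2(\lambda_i-\lambda_j)(\beta_i-\beta_j)\big)=1$. Hence with high probability
\begin{equation}\label{eq:mono}
(\lambda_i-\lambda_j)(\beta_i-\beta_j)\le N^{-1}\log^2N\qquad\text{for all }i,j\le n .
\end{equation}

Put $F_i:=\max_{j\le i}\beta_j$ and $e_i:=F_i-\beta_i$, and let $0<s\le1/a$. If $e_i>2s$, then some $l\in s\mathbb Z$ satisfies $\beta_i\le l$ and $l+s\le F_i$. Let $j(l)$ be the first index with $\beta_j\ge l+s$. Then $j(l)\le i$, and \eqref{eq:mono} gives $0\le\lambda_{j(l)}-\lambda_i\le(Ns)^{-1}\log^2N$. There are at most $C/s$ values of $l$, so Lemma \ref{lem:count} yields
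\[
\#\{i:e_i>2s\}\le Cs^{-2}\log^2N .
\]
Summing over dyadic $s\ge N^{-1/2}$ shows that $\|e\|_2\prec1$.

The sequences $\lambda_i$ and $F_i$ are bounded and monotone. So $\lambda_iF_i$ and $\Lambda(\lambda_i,\lambda_iF_i)$ have bounded $BV$ norm. They differ from $\kappa_i$ and $\sigma_i$ by $O_\prec(1)$ in $\ell^2$, the second by \eqref{eq:Lambda}.
\end{proof}

\begin{lemma}\label{lem:two}
There are functions $\hat\sigma_i\in J$ and $\hat\kappa_i$ of the sample eigenvalues such that
\[
\sum_{i\le n}\big((\hat\sigma_i-\sigma_i)^2+(\hat\kappa_i-\kappa_i)^2\big)\prec1 .
\]
\end{lemma}

\begin{proof}
For $x\in J^M$ put $\vartheta_x:=1+N^{-1}\sum_jx_j/(\lambda_j-z)$. Let $\hat\sigma\in J^M$ and $\hat\kappa\in\prod_{i\le n}[0,\lambda_i/a]$ minimize, respectively, the convex functions
\begin{gather*}
\|(x_i)_{i\le n}\|_*+\sup_{z\in\mathbf S}N\eta\,|1+zm_N\vartheta_x|,\\
\|x\|_*+\sup_{z\in\mathbf S}\eta\,\Big|\sum_{i\le n}\frac{x_i}{\lambda_i-z}+zm_N\Tr R\Big| .
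\end{gather*}
Define $\sigma_j:=\bu_j^\top\Sigma\bu_j$ also for $j>n$. At the true sequences both functions are $O_\prec(1)$, by Lemma \ref{lem:BV}, \eqref{eq:LP1} and \eqref{eq:LP2}. So they are $O_\prec(1)$ at the minimizers. Note that $\vartheta_{\hat\sigma}\prec1$ and
\[
\vartheta_{\hat\sigma}-\vartheta=\vartheta_{\hat\sigma}(1+zm_N\vartheta)-\vartheta(1+zm_N\vartheta_{\hat\sigma}).
\]
Hence each of $x=\hat\sigma-\sigma$ and $x=\hat\kappa-\kappa$ satisfies
\[
\max_j|x_j|\prec1,\qquad \|(x_i)_{i\le n}\|_*\prec1,\qquad \sup_{z\in\mathbf S}\eta\,\Big|\sum_j\frac{x_j}{\lambda_j-z}\Big|\prec1 .
\]

For $k\le n$, integrate the last sum from $z_k:=\lambda_k+\ii/N$ to $\lambda_1+1+\ii/N$. Along a path that goes up to $\eta=1$, across, and down, the integral is $O_\prec(1)$. Along the horizontal segment its imaginary part is
\[
\pi\sum_{j\le k}x_j+O_\prec\big(1+N^{-1}\Tr|R(z_k)|\big).
\]
So all partial sums are $O_\prec(1)$, and \eqref{eq:interp} finishes the proof.
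\end{proof}

Next let $\mathbf S_0:=\{z\in\mathbf S:\eta\ge1/\log N\}$ and $\hat w(z):=-1/m_N(z)$. Let $\hat\nu\in\mathcal P$ minimize
\[
\nu\mapsto\sup_{z\in\mathbf S_0}|Z_\nu(\hat w(z))-z|,
\]
and put $H(w):=\int(w-\tau)^{-1}\dd(\hat\nu-\nu_\Sigma)(\tau)$. Since both measures have mass one,
\begin{equation}\label{eq:H}
\Psi_{\hat\nu}(w)-\Psi_\Sigma(w)=\phi_NwH(w).
\end{equation}

\begin{lemma}\label{lem:nu}
Fix $\nu\in\mathcal P$, $t\in(0,1)$ and a compact set $\mathcal C\subset\{\omega_\nu>t\}$. Then $\sup_{\mathcal C}|H|\prec N^{-t}$, uniformly for $\nu_\Sigma$ in a neighborhood of $\nu$.
\end{lemma}

\begin{proof}
On $\mathbf S_0$ we have $\hat w\prec1$, so \eqref{eq:LP1} gives $z\vartheta-\hat w\prec1/N$. By \eqref{eq:LP4},
\begin{equation}\label{eq:res}
\sup_{z\in\mathbf S_0}|Z_\Sigma(\hat w(z))-z|\prec1/N .
\end{equation}
By minimality the same is true of $Z_{\hat\nu}$.

Fix $\delta\in(0,1)$ and let $O_\delta:=\{\phi h_\nu<1-\delta,\ |\Imag w|>\delta,\ |w|<1/\delta\}$. If $\nu_\Sigma$ is close to $\nu$ and $w\in O_\delta\cap\HH$, then $z_0:=Z_\Sigma(w)$ is bounded, and $\Imag z_0\ge\delta^2/2$ by \eqref{eq:ImZ}. By \eqref{eq:res} and Rouch\'e's theorem, $Z_\Sigma(\hat w(z))=z_0$ for some $z$ with $|z-z_0|<\delta^2/4$. Uniqueness of the solution in $\HH$ forces $\hat w(z)=w$. Hence $Z_{\hat\nu}(w)-Z_\Sigma(w)\prec1/N$. By \eqref{eq:H} and conjugation symmetry, $\sup_{O_\delta}|H|\prec1/N$.

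Let $\omega^\delta(w)$ be the probability of entering $O_\delta$ before the closed $\delta$-neighborhood of $J$. It is lower semicontinuous, and by Lemma \ref{lem:omega}(2) it increases to $\omega_\nu$ as $\delta\downarrow0$. So we can fix $\delta$ with $\omega^\delta>t$ on $\mathcal C$. The function $\log|H|$ is subharmonic off $J$, and it is at most $\log(2/\delta)$ where $\dist(w,J)\ge\delta$. When $\sup_{O_\delta}|H|\le1$, optional stopping gives $\sup_{\mathcal C}|H|\le(2/\delta)\sup_{O_\delta}|H|^t$.
\end{proof}

We now build the estimator. If $\gamma=0$ we may take $\hat d=0$. Otherwise fix $0<t<\inf_{\mathcal K}\alpha(g,\cdot)$, and first consider a single $\nu\in\mathcal K$. The weight is holomorphic on an open set $O$ containing the compact set $\{\omega_\nu\le t\}$. Choose three pairwise disjoint cycles $\Gamma_1,\Gamma_2,\Gamma_3$ in $O\setminus\{\omega_\nu\le t\}$, each with winding number $1$ on $J$ and $0$ outside $O$.

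Apply \eqref{eq:one} with $f(\tau)=\tau/(w-\tau)$, and use the identity
\[
q_i(\tau)=q_i(w)-(w-\tau)\big((w+\tau)/\sigma_i-\mu_i\big).
\]
This gives, uniformly on the three cycles,
\begin{equation}\label{eq:resolvent}
q_i(w)\,\bu_i^\top(w-\Sigma)^{-1}\bu_i=\Psi_\Sigma(w)+w/\sigma_i-\mu_i+O_\prec(N^{-1/2}).
\end{equation}
Form $\hat\mu_i$ and $\hat q_i$ from $\hat\sigma_i$ and $\hat\kappa_i$ as in \eqref{eq:q}. The polynomial $\hat q_i$ has two roots, so one of the cycles, call it $\Gamma(i)$, has distance at least $c$ from both. On it $|\hat q_i|\ge c^2/b$. For $i\le n$ define
\begin{equation}\label{eq:est}
\hat d_i:=\Real\frac1{2\pi\ii}\oint_{\Gamma(i)}g(w)\,\frac{\Psi_{\hat\nu}(w)+w/\hat\sigma_i-\hat\mu_i}{\hat q_i(w)}\dd w .
\end{equation}
If $M>N$, choose the common value of the remaining $\hat d_i$ so that $\sum_i\hat d_i=M\int g\dd\hat\nu$.

By Cauchy's formula, $d_i$ is given by \eqref{eq:est} with the fraction replaced by $\bu_i^\top(w-\Sigma)^{-1}\bu_i$. So \eqref{eq:resolvent}, \eqref{eq:H} and Lemma \ref{lem:nu} give
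\[
|\hat d_i-d_i|\prec|\hat\sigma_i-\sigma_i|+|\hat\kappa_i-\kappa_i|+N^{-t}+N^{-1/2}\qquad(i\le n).
\]
By Lemma \ref{lem:two}, $\sum_{i\le n}(\hat d_i-d_i)^2\prec1+N^{1-2t}$. Also
\[
\int g\dd(\hat\nu-\nu_\Sigma)=\frac1{2\pi\ii}\oint_{\Gamma_1}gH\dd w\prec N^{-t}.
\]
If $M>N$, then $M-N\ge cN$ and $\sum_id_i=\Tr g(\Sigma)$, so the common value on the kernel has error $O_\prec(N^{-t}+N^{-1/2})$. Truncating all $\hat d_i$ to $[\inf g,\sup g]$ only reduces the errors, and it lets us take expectations. For every $\epsilon>0$ and large $N$ we obtain
\begin{equation}\label{eq:upper}
\E\,\frac1M\sum_i(\hat d_i-d_i)^2\le N^\epsilon\big(N^{-1}+N^{-2t}\big),
\end{equation}
uniformly for $\nu_\Sigma$ in a ball of some radius $3\delta_\nu$ about $\nu$, in the L\'evy metric.

Finally, cover $\mathcal K$ by finitely many of the open balls of radius $\delta_\nu$, and let $\mathcal U$ be their union. A measure in $\mathcal P$ is determined by its Cauchy transform on a fixed distant disc. By Lemma \ref{lem:nu} and the compactness of $\mathcal P$, the distance from $\hat\nu$ to $\nu_\Sigma$ is therefore smaller than all of these radii with high probability. Use the estimator attached to the first center $\nu$ that lies within $2\delta_\nu$ of $\hat\nu$, and use $\hat d=0$ if there is none. With high probability this selects a center for which the bounds above apply. So \eqref{eq:upper} holds on $\mathcal U$, and it remains to take $t$ close to $\inf_{\mathcal K}\alpha(g,\cdot)$. \qed

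\section{Proof of Theorem \ref{thm:main}(ii)}

In both lower bounds the population is $O\Sigma O^\top$, with $\Sigma$ diagonal and $O$ Haar distributed. The data then have the law $\bar P_\Sigma$ of $OY$, and the oracle is that of $(\Sigma,Y)$. Since $OU$ is Haar distributed and independent of $Y$, the conditional law of the oracle given the data is its conditional law given $\lambda=(\lambda_i)$.

\begin{lemma}\label{lem:floor}
If $\mathcal U$ has nonempty interior, then $\mathcal R_N(g,\mathcal U)\ge c/N$ for large $N$.
\end{lemma}

\begin{proof}
Choose $\Sigma$ with $\nu_\Sigma\in\mathcal U$ that has at least $cN$ eigenvalues at each of two fixed points where $g$ takes different values. Put $A:=g(\Sigma)$, $A_{ij}:=\bu_i^\top A\bu_j$ and $r_i:=\sum_{j\ne i}A_{ij}^2$. It suffices to show that $\sum_{i\le n}\E\Var(A_{ii}\mid\lambda)\ge c$.

Fix $i\le n$ and condition on $\lambda$, with $\lambda_1\le C$. Let $X_j$ be the rotation field on $O(M)$ with $X_j\bu_i=\bu_j$ and $X_j\bu_j=-\bu_i$, and put $\mathcal X:=\sum_{j\ne i}A_{ij}X_j$. Integration by parts against \eqref{eq:U} gives $\E[\mathcal XF\mid\lambda]=\E[FW\mid\lambda]$, where
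\[
W:=MA_{ii}-\Tr A+N\,\bu_i^\top\Sigma^{-1}(\lambda_i-S)A\bu_i .
\]
Along $\mathcal X$ the matrix $U$ moves with bounded speed in operator norm, so $|\mathcal XW|\le CN$. The choices $F=1$ and $F=W$ give $\E[W\mid\lambda]=0$ and $\E[W^2\mid\lambda]\le CN$. By Cauchy-Schwarz,
\begin{equation}\label{eq:CR}
\Var(F\mid\lambda)\ge\frac cN\,\E[\mathcal XF\mid\lambda]^2 .
\end{equation}

Since $\mathcal XA_{ii}=2r_i$, Jensen's inequality reduces the claim to $\E\sum_{i\le n}r_i\ge cN$. This follows by computing a commutator in the two eigenbases:
\begin{gather*}
\|AS-SA\|_F^2\le2\lambda_1^2\sum_{i\le n}r_i,\\
\E\|AS-SA\|_F^2=\frac1N\sum_{k,l}\tau_k\tau_l\big(g(\tau_k)-g(\tau_l)\big)^2\ge cN .
\end{gather*}
The event $\lambda_1>C$ contributes negligibly throughout.
\end{proof}

The second lower bound needs pairs of populations that cannot be told apart. The next lemma says that the data see a perturbation of the spectrum only through its transform outside $D_\nu$.

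\begin{lemma}\label{lem:TV}
Fix $c_0>0$ and a compact set $\Delta\subset\C$ whose interior contains $J$. Let $\Sigma_\theta$, $0\le\theta\le1$, be a smooth path of diagonal matrices with spectrum in $J$, such that $\phi_Nh_{\Sigma_\theta}\ge1+c_0$ on $\Delta$. Put
\[
\mathcal B:=\sup_\theta\Big(\|\dot\Sigma_\theta\|+\sup_{w\notin\Delta}\big|\Tr\dot\Sigma_\theta(w-\Sigma_\theta)^{-1}\big|\Big).
\]
Then $\|\bar P_{\Sigma_0}-\bar P_{\Sigma_1}\|_{TV}\le N^\epsilon\mathcal B$ for every $\epsilon>0$ and all large $N$.
\end{lemma}

\begin{proof}
Choose $t_0\in(0,a/2)$ with $(1-t_0/a)^2(1+c_0)>1$. Fix $\theta$. For $0\le t\le t_0$ put
\[
\Sigma^t:=\Sigma_\theta-(t_0-t)I,\qquad A:=\tfrac12\dot\Sigma_\theta(\Sigma^t)^{-1}.
\]
Expectations below refer to the population $\Sigma^t$, to which Section 3 applies with $a/2$ in place of $a$. All bounds are uniform in $t$ and $\theta$. By the choice of $t_0$,
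\begin{equation}\label{eq:cover}
\phi_Nh_{\Sigma^t}>1\quad\text{on }\Delta-(t_0-t).
\end{equation}
Let $\epsilon$ be small and put $\ell:=N^{-\epsilon}$.

\emph{Step 1: dissipation.} Let $\varphi_C$ be the density of an $M\times N$ matrix with i.i.d.\ $\mathcal N(0,C/N)$ columns. Define
\[
p_t:=\int\varphi_{O\Sigma^tO^\top}\dd O,\qquad
j_t:=-\frac1{2N}\int O\dot\Sigma_\theta O^\top\nabla\varphi_{O\Sigma^tO^\top}\dd O .
\]
Then $p_{t_0}$ is the density of $\bar P_{\Sigma_\theta}$, and $\partial_\theta p_t=-\dv j_t$. Both $p_t$ and $j_t$ solve the heat equation $\partial_t=\frac1{2N}\nabla^2$. With $V:=j_t/p_t$ it follows that
\[
\Big(\partial_t-\frac1{2N}\nabla^2\Big)\big(p_t\|V\|_F^2\big)=-\frac1N\,p_t\,\|\nabla V\|_{HS}^2 .
\]
We may integrate this over all matrices, because $V$ and its derivatives grow polynomially and $p_t$ has Gaussian tails.

Since $\nabla\varphi_C=-NC^{-1}Y\varphi_C$, the matrix $V(Y)$ is the posterior mean of $OAO^\top$ multiplied by $Y$. By equivariance, that posterior mean commutes with each reflection $I-2\bu_i\bu_i^\top$. Therefore
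\[
V\Big(\sum_is_i\bu_i\bv_i^\top\Big)=\sum_iV_i\,\bu_i\bv_i^\top,\qquad V_i=s_i\,\E[\bu_i^\top A\bu_i\mid\lambda].
\]
Rotate the pairs $(\bu_i,\bu_j)$ and $(\bv_i,\bv_j)$ through a common angle. This shows that $\bu_i\bv_j^\top+\bu_j\bv_i^\top$ is an eigenvector of $\nabla V$ with eigenvalue $(V_i-V_j)/(s_i-s_j)$. These eigenvectors are orthogonal. So $\mathcal E(t):=\E\sum_iV_i^2$ satisfies $\mathcal E(0)\le CN\mathcal B^2$ and
\begin{equation}\label{eq:diss}
-\mathcal E'(t)\ge\frac1N\,\E\sum_{i<j\le n}\frac{(V_i-V_j)^2}{(s_i-s_j)^2}.
\end{equation}

\emph{Step 2: smooth averages of the $V_i$ are small.} Let $E\in[c,C]$ and $N^{-1/4}\le\eta\le1$. By \eqref{eq:LP4} and \eqref{eq:ImZ}, with high probability $\phi_Nh_{\Sigma^t}(z\vartheta)<1$. By \eqref{eq:cover} this implies $z\vartheta+t_0-t\notin\Delta$, and \eqref{eq:LP3} gives
\[
\Tr ASR=\tfrac12\Tr\dot\Sigma_\theta(\Sigma^t-z\vartheta)^{-1}+O_\prec(\mathcal B\eta^{-2})\prec\mathcal B\eta^{-2}.
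\]
For $0<\eta<N^{-1/4}$ we have the trivial bound $|\Tr ASR|\le CN\mathcal B/\eta\le C\mathcal B\eta^{-5}$. The Helffer-Sj\"ostrand formula, with an almost analytic extension of order five, now gives $\Tr ASf(S)\prec\mathcal B\|f\|_{C^6}$ for $f$ supported in $[c,C]$.

Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $[-1,2]$ and vanishes outside $[-2,3]$. For integers $k$ with $c\le k\ell\le C$, put $\psi_k(s):=\psi(s/\ell-k)$ and $L_k:=\sum_j\psi_k(s_j)V_j$. Then $L_k=\E[\Tr ASf(S)\mid\lambda]$ with $f(x)=\psi_k(\sqrt x)/\sqrt x$. Hence
\begin{equation}\label{eq:Lk}
\E L_k^2\le N^\epsilon\ell^{-12}\mathcal B^2 .
\end{equation}

\emph{Step 3: no singular value is isolated.} We claim that with high probability every $s_i$ has at least $cN\ell^{3/2}$ singular values within distance $\ell$.

Let $J':=J-(t_0-t)$ and $h:=h_{\Sigma^t}$. By \eqref{eq:cover}, the set $\{\phi_Nh=1,\ \Imag w\ge0\}$ is a bounded graph $x+\ii y(x)$, $x_-\le x\le x_+$, at distance at least some $c_1>0$ from $J'$. Its endpoints are the only real critical points of $Z:=Z_{\Sigma^t}$. So the part of $\varrho$ in $(0,\infty)$ is supported on the single interval with endpoints $E_\pm:=Z(x_\pm)$, and its density at $Z(x+\ii y(x))$ is $y/(\pi|x+\ii y|^2)$; see \cite{SC} and \cite[Lemmas 2.4--2.6]{KY}.

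Regard $h$ as a function of $(x,y^2)$. On the graph, $-C\le\partial_{y^2}h\le-c$ and $|\partial_xh|\le C$. Where $\dist(x,J')\ge c_1/2$ we also have $|\partial_xh|\ge c$, and elsewhere $y\ge c_1/2$. Hence $y^2$ is Lipschitz in $x$, and $y^2\ge c(x_+-x)(x-x_-)$. Since $\Real Z$ is a smooth function of $(x,y^2)$, the map $x\mapsto Z(x+\ii y(x))$ is Lipschitz as well. So the density of $\varrho$ is at least
\begin{equation}\label{eq:sqrt}
c\sqrt{(E_+-E)(E-E_-)} .
\end{equation}
Moreover $E_-\ge\frac a2(1-\sqrt{\phi_N})^2\ge c$. As $|Z(w)|\le C|w|$ on the graph, the density is bounded, and so $E_+-E_-\ge c$.

These bounds, with $\dist(x_\pm,J')\ge c_1$, are the regularity conditions of \cite[Definition 2.7]{KY}. Under them, \cite[Theorem 3.12]{KY} gives $|\lambda_i-\gamma_i|\prec N^{-2/3}$ for all $i\le n$, where $N\varrho([\gamma_i,\infty))=i-\frac12$. The claim follows from this and \eqref{eq:sqrt}.

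\emph{Step 4: conclusion.} Work on the event of Step 3. If $k\ell\le s_i<(k+1)\ell$, then $n_k:=\sum_j\psi_k(s_j)\ge cN\ell^{3/2}$, and
\[
V_i^2\le\frac2{n_k}\sum_j\psi_k(s_j)(V_i-V_j)^2+\frac{2L_k^2}{n_k^2}.
\]
Only terms with $|s_i-s_j|\le3\ell$ occur, and at most $n_k$ indices $i$ belong to a given $k$. Therefore
\[
\sum_iV_i^2\le\frac{C\ell^{1/2}}N\sum_{i<j}\frac{(V_i-V_j)^2}{(s_i-s_j)^2}+\frac C{N\ell^{3/2}}\sum_kL_k^2 .
\]
On the complementary event we use $\sum_iV_i^2\le C\mathcal B^2\Tr S$. By \eqref{eq:diss} and \eqref{eq:Lk},
\[
\mathcal E\le-CN^{-\epsilon/2}\mathcal E'+N^{16\epsilon-1}\mathcal B^2 .
\]
Gr\"onwall's inequality gives $\mathcal E(t_0/2)\le2N^{16\epsilon-1}\mathcal B^2$ for large $N$.

Let $|F|\le1$, and let $\tilde F$ be its convolution with the Gaussian kernel of variance $t_0/(2N)$ in each entry. Then $|\nabla\tilde F|\le\sqrt{2N/t_0}$, and
\[
\Big|\partial_\theta\int Fp_{t_0}\Big|=\Big|\int\nabla\tilde F\cdot j_{t_0/2}\Big|\le C\sqrt{N\mathcal E(t_0/2)}\le CN^{8\epsilon}\mathcal B .
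\]
Integrating over $\theta$ proves the lemma, since $\epsilon$ was arbitrary.
\end{proof}

We can now finish the proof. By Lemma \ref{lem:floor} we may assume $\gamma<1$. Fix $t\in(\gamma/2,1)$. By Lemma \ref{lem:omega}(3), the interior of $\mathcal U$ contains a measure $\nu$ with $J\subset D_\nu$ and $\alpha(g,\nu)<t$.

The set $D_\nu$ meets $\R$ in an interval and meets each vertical line in a symmetric interval. So it is simply connected, and there is a conformal map
\[
\Phi:D_\nu\setminus J\to\{1<|\zeta|<e^L\}
\]
that commutes with conjugation and satisfies $\omega_\nu=L^{-1}\log|\Phi|$. By Schwarz reflection, $\chi(y):=\Phi^{-1}(e^{\ii y})$ extends to an even, $2\pi$-periodic holomorphic function on the strip $|\Imag y|<L$. It maps $[0,\pi]$ homeomorphically onto $J$, and $\omega_\nu(\chi(y))=|\Imag y|/L$. Let
\[
c_k:=\frac1{2\pi}\int_0^{2\pi}g(\chi(y))\,e^{-\ii ky}\dd y=c_{-k}.
\]
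We claim that
\begin{equation}\label{eq:ck}
|c_k|\ge e^{-tLk}\quad\text{for infinitely many }k\ge1 .
\end{equation}
If not, $\sum_kc_ke^{\ii ky}$ is even and holomorphic for $|\Imag y|<tL$. It then equals $\tilde g\circ\chi$, where $\tilde g$ is continuous on $\{\omega_\nu<t\}$ and holomorphic off $J$. By Morera's theorem $\tilde g$ is holomorphic across $J$ too. It agrees with $g$ almost everywhere on $J$, and hence everywhere, because $g$ has finitely many discontinuities and none is removable. This contradicts $\alpha(g,\nu)<t$.

Fix $0<s<s'<1$ and a small $\epsilon>0$, and put
\[
k:=\lceil\log N/(sL)\rceil,\qquad m:=\lfloor N^{1-\epsilon}\rfloor,\qquad \Delta:=\{\omega_\nu\le s'\}.
\]
For $y\in\R$, let $\Sigma(y)$ be diagonal with the $k$ entries $\chi(y+2\pi j/k)$, $1\le j\le k$, each repeated $m$ times. The other $M-km$ entries lie in $J$, do not depend on $y$, and have empirical measure tending to $\nu$.

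Then $\nu_{\Sigma(y)}\to\nu$ uniformly in $y$, so these populations lie in $\mathcal U$ for large $N$. Since $\phi h_\nu>1$ on the compact set $\Delta$, the same holds when the integrand of $h_\nu$ is truncated at a large constant. The truncated integrand is continuous, so $\phi_Nh_{\Sigma(y)}\ge1+c_0$ on $\Delta$ for some $c_0>0$ and all large $N$.

For $w\notin\Delta$, the function $\chi'/(w-\chi)$ is odd, and it is holomorphic and uniformly bounded for $|\Imag y|\le sL$. So it has mean zero, and its $l$th Fourier coefficient is $O(e^{-sL|l|})$. Summing over $k$ equally spaced points keeps only the nonzero multiples of $k$. Thus
\[
\big|\Tr\Sigma'(y)(w-\Sigma(y))^{-1}\big|\le Cmk\,e^{-sLk}\le C,
\]
and also $\|\Sigma'(y)\|\le C$. By Lemma \ref{lem:TV},
\begin{equation}\label{eq:close}
\|\bar P_{\Sigma(y)}-\bar P_{\Sigma(y')}\|_{TV}\to0\quad\text{uniformly for }|y-y'|\le2\pi N^{-\epsilon}.
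\end{equation}

On the other hand, $T(y):=M^{-1}\Tr g(\Sigma(y))$ has $k$th Fourier coefficient $mkc_k/M$. So its oscillation on $[0,2\pi]$ is at least $mk|c_k|/M$. Subdividing into $\lceil N^\epsilon\rceil$ steps, we find $y,y'$ as in \eqref{eq:close} with
\[
|T(y)-T(y')|\ge cN^{-2\epsilon}|c_k| .
\]
For any estimator and any population, Cauchy-Schwarz gives
\[
\frac1M\sum_i(\hat d_i-d_i)^2\ge\Big(\frac1M\Tr\hat A-\frac1M\Tr g(\Sigma)\Big)^2 .
\]
Le Cam's two-point argument, applied to the two mixtures in \eqref{eq:close}, now shows that
\begin{equation}\label{eq:lower}
\mathcal R_N(g,\mathcal U)\ge cN^{-4\epsilon}|c_k|^2\quad\text{for all large }N .
\end{equation}
As $N$ grows, $k$ takes every large integer value. By \eqref{eq:ck}, the right side is at least $cN^{-4\epsilon-2t/s}$ for infinitely many $N$. It remains to take $\epsilon$ small, $s$ close to $1$, and $t$ close to $\gamma/2$. \qed

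\section{Proof of Corollary \ref{cor}}

The set $D_{\delta_\tau}$ is the disc with center $\tau$ and radius $\tau\sqrt\phi$, and every $D_\nu$ lies in the union of these discs over $\tau\in J$. The weights in question are holomorphic off $(-\infty,0]$.

(1) If $\phi<1$, all the discs lie in the right half-plane. So $\alpha(g,\nu)=1$ for every $\nu$, and Theorem \ref{thm:main} applies.

(2) If $\phi>1$, the discs increase with $\tau$. So $\omega_\nu\ge\omega_{\delta_b}$ for every $\nu$. The map $w\mapsto x=(b-w)/(b\sqrt\phi)$ sends $D_{\delta_b}$ to the unit disc, $J$ to $[0,r]$, and $0$ to $x_0$. The differential $\mathrm dx/\sqrt{x(x-r)(1-rx)}$ is holomorphic in the slit disc, and it is purely imaginary along the slit and along the unit circle. Therefore $\omega_{\delta_b}=\Real I(x)/I(1)$. On $(-\infty,0]$ this harmonic measure is smallest at $0$, where it equals $\alpha_0$. Hence $\alpha(g,\nu)\ge\alpha_0$ for all $\nu$, and Theorem \ref{thm:main}(i) gives the upper bound in \eqref{eq:alpha0}.

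For the lower bound, note that the proof of \eqref{eq:lower} used only that $\nu$ is interior to $\mathcal U$ and that $J\subset D_\nu$. So it applies with $\mathcal U=\mathcal P$ and $\nu=\delta_b$. In the formula
\[
c_k=\frac1{2\pi\ii}\oint_{|\zeta|=1}g(\Phi^{-1}(\zeta))\,\zeta^{-k-1}\dd\zeta,
\]
push the contour out to the radius $e^{sL}$, where $\alpha_0<s<1$. The new circle contributes $O(e^{-sLk})$. If $g(x)=1/x$, we cross a simple pole of modulus $e^{\alpha_0L}$. In the other cases we pick up an integral along a real segment that starts at modulus $e^{\alpha_0L}$. The jump of $g$ across it is $2\pi\ii$ or $2\ii\sin(\pi p)|w|^p$, which is integrable and has constant phase. In every case $|c_k|^{1/k}\to e^{-\alpha_0L}$. Now \eqref{eq:lower} and Lemma \ref{lem:floor} give the lower bound in \eqref{eq:alpha0}.

To locate the threshold, substitute $\xi=(1+s)^2/s$ in $I$, and put $\xi_r:=(1+r)^2/r$. The integrand becomes a constant times $\mathrm d\xi/\sqrt{\xi(\xi-4)(\xi_r-\xi)}$ on $[4,\xi_r]$. The involution $\xi\mapsto4\xi_r/\xi$ preserves this measure and exchanges the endpoints, so the median is $2\sqrt{\xi_r}$. Thus $\alpha_0\ge1/2$ is equivalent to \eqref{eq:threshold}.

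(3) Let $\hat\Sigma=\sum_ix_i\bu_i\bu_i^\top$. Its excess Stein loss is $M^{-1}\sum_i\big(x_id_i-1-\log(x_id_i)\big)$, where $d$ is the oracle for $1/x$. Truncating the $x_i$ to $J$ does not increase this. After truncation it is within constant factors of $M^{-1}\sum_i(1/x_i-d_i)^2$, so parts (1) and (2) apply.

Now let $d$ be the oracle for $g(x)=x$, and put $F_i(x):=Nx_i^{-1}/\sum_jx_j^{-1}$. Expanding the square shows that the excess MV loss is
\[
\frac1N\sum_id_i\big(F_i(x)-F_i(d)\big)^2 .
\]
For $x\in J^M$ this is at most $CM^{-1}\sum_i(x_i-d_i)^2$. Since $g$ is entire, Theorem \ref{thm:main}(i) gives the upper bound. For the lower bound, return to the proof of Lemma \ref{lem:floor}. There $\mathcal Xd_i=2r_i$ and $\sum_{j\ne i}|\mathcal Xd_j|=2r_i$, so $-\mathcal XF_i(d)\ge cr_i$ for large $N$. By \eqref{eq:CR}, $\sum_{i\le n}\E\Var(F_i(d)\mid\lambda)\ge c$, and the minimax excess MV loss is at least $c/N$. \qed

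\begin{thebibliography}{99}
\bibitem{BG} F. Benaych-Georges, \emph{A short proof of Ledoit-P\'ech\'e's RIE formula for covariance matrices}, arXiv:2201.05690.
\bibitem{BY} P. Bourgade and H.-T. Yau, \emph{The eigenvector moment flow and local quantum unique ergodicity}, Comm. Math. Phys. 350 (2017).
\bibitem{DS} K. Davidson and S. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces I, 2001.
\bibitem{Deitmar} B. Deitmar, \emph{Estimation of population linear spectral statistics by Marchenko-Pastur inversion}, arXiv:2504.03390.
\bibitem{DLY} X. Ding, Y. Li and F. Yang, \emph{Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices}, arXiv:2404.14751.
\bibitem{EKS} A. Edelman, E. Kostlan and M. Shub, \emph{How many eigenvalues of a random matrix are real?}, J. Amer. Math. Soc. 7 (1994).
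\bibitem{EK} N. El Karoui, \emph{Spectrum estimation for large dimensional covariance matrices using random matrix theory}, Ann. Statist. 36 (2008).
\bibitem{ESY} L. Erd\H os, B. Schlein and H.-T. Yau, \emph{Local semicircle law and complete delocalization for Wigner random matrices}, Comm. Math. Phys. 287 (2009).
\bibitem{HKR} Y. He, A. Knowles and R. Rosenthal, \emph{Isotropic self-consistent equations for mean-field random matrices}, Probab. Theory Related Fields 171 (2018).
\bibitem{KY} A. Knowles and J. Yin, \emph{Anisotropic local laws for random matrices}, Probab. Theory Related Fields 169 (2017).
\bibitem{KV} W. Kong and G. Valiant, \emph{Spectrum estimation from samples}, Ann. Statist. 45 (2017).
\bibitem{LR} V. Latimer and B. D. Robinson, \emph{The local Ledoit-P\'ech\'e law}, arXiv:2302.13708.
\bibitem{LP} O. Ledoit and S. P\'ech\'e, \emph{Eigenvectors of some large sample covariance matrix ensembles}, Probab. Theory Related Fields 151 (2011).
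\bibitem{LW20} O. Ledoit and M. Wolf, \emph{Analytical nonlinear shrinkage of large-dimensional covariance matrices}, Ann. Statist. 48 (2020).
\bibitem{LW21} O. Ledoit and M. Wolf, \emph{Shrinkage estimation of large covariance matrices: keep it simple, statistician?}, J. Multivariate Anal. 186 (2021).
\bibitem{LLW} W. Li, Z. Li and Q. Wang, \emph{On eigenvector statistics of large-dimensional sample covariance matrices with applications}, arXiv:2610.12928.
\bibitem{LinPan} Z. Lin and G. Pan, \emph{Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators}, arXiv:2404.18173.
\bibitem{LY} P. Lolas and L. Ying, \emph{Shrinkage estimation of functions of large noisy symmetric matrices}, arXiv:2106.05183.
\bibitem{Lu} J. Lu, \emph{Optimal linear functional estimation for proportionally high-dimensional linear models}, arXiv:2610.06875.
\bibitem{Mestre} X. Mestre, \emph{Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates}, IEEE Trans. Inform. Theory 54 (2008).
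\bibitem{ST} Y. Sheena and A. Takemura, \emph{Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss}, J. Multivariate Anal. 41 (1992).
\bibitem{SC} J. W. Silverstein and S.-I. Choi, \emph{Analysis of the limiting spectral distribution of large dimensional random matrices}, J. Multivariate Anal. 54 (1995).
\bibitem{Stein} C. Stein, \emph{Lectures on the theory of estimation of many parameters}, J. Soviet Math. 34 (1986).
\bibitem{Tref} L. N. Trefethen, \emph{Quantifying the ill-conditioning of analytic continuation}, BIT 60 (2020).
\bibitem{Walsh} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, Amer. Math. Soc., 1935.
\end{thebibliography}

\end{document}
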